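# Transferability of Convolutional Neural Networks without Finite or Integrable Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convolutional neural network (CNN) for multi-target tracking can be trained on a small window and then run on an arbitrarily large area. Existing guarantees for this procedure require filters of finite width, and they grow with the product of the filters' L1 norms. In this paper, we remove both restrictions. We bound the loss on the whole domain using only the peak values and the modulus of continuity of the frequency responses. For a bounded ratio of input to output window widths, the bound is optimal up to a constant factor for every modulus, depth, window size and training loss. Uniform continuity of the response is necessary for a guarantee over all stationary signals, but not for signals generated by a Poisson process. Even for filters of finite width, the bound improves both the dependence on the weights and the rate in the window size.

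## 1. Introduction

Multi-target tracking (MTT) asks for the positions of an unknown number of objects, given noisy and cluttered measurements. Owerko, Kanatsoulis, Bondarchuk, Bucci and Ribeiro [1] render targets and measurements as images and fit a CNN between them on a small window. Their main theorem bounds the loss on the whole plane in terms of the windowed loss when the images are jointly stationary. A one-dimensional variant appears in [2], and the journal version [3] gives the result in any dimension.

These guarantees describe a filter by its width and its L1 norm. They say nothing about filters of infinite support, which arise from recursive [4] and frequency-domain [5] parametrizations and need not be integrable. The L1 norm can also be much larger than the actual gain of a filter, and the excess is multiplied across layers.

Frequency-domain descriptions have been successful elsewhere. Lipschitz frequency responses give stability and transferability of graph neural networks [6, 7]. Mallat [8] propagates commutator estimates through nonexpansive layers to analyze scattering networks. For linear operators, the effect of a window is classical in spectral estimation [9], and commutators with slowly varying cutoffs are a standard tool for band-dominated operators [10]. We borrow from these techniques. To our knowledge, they have not produced a bound on the window-to-domain loss of a deep nonlinear network.

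In this paper, we determine the worst case of that loss in terms of the frequency responses. A sharp window is not a slowly varying cutoff, and the hidden signals of a windowed network are not stationary, so a direct layer-by-layer estimate loses in both depth and window size. We instead track the error energy at every distance from the edge of the window. One consequence is that $L$ layers with $\alpha$-Hölder responses need a window of width proportional to $L^{1/\alpha}$, and that this width suffices.

## 2. Problem Overview

Let $V(\mathbf p)$ be the input and $U(\mathbf p)$ the desired output at $\mathbf p\in\mathbb R^d$. Both may be vector valued. In MTT, $d=2$, $V$ is a stack of measurement images and $U$ is the target intensity. Let $\mathcal C_w$ be the open centered cube of width $w$, and let $\sqcap$ be the indicator of $\mathcal C_A$. For a network $\Phi$ and widths $A\ge B$, the whole-domain and windowed losses are

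$$
\mathcal L_\infty=\mathbb E\lim_{w\to\infty}\frac1{w^d}\int_{\mathcal C_w}|\Phi(V)-U|^2,\qquad
\mathcal L_\sqcap=\frac1{B^d}\,\mathbb E\int_{\mathcal C_B}|\Phi(\sqcap V)-U|^2 .
$$

For $L$ layers with scalar filters $h_l$ of width $K$, Theorem 1 of [1, 3] states that

$$
\mathcal L_\infty\le\mathcal L_\sqcap+C\,\mathbb E V(0)^2+\sqrt{\mathcal L_\sqcap\,C\,\mathbb E V(0)^2},\qquad
C=H^2\,\frac{\big((B+LK)^d-A^d\big)_+}{B^d},\tag{1}
$$

where $H=\prod_l\|h_l\|_1$. Our goal is a bound that needs neither $K$ nor $H$ to be finite.

## 3. Convolutional Neural Networks with General Filters

We specify a filter $h$ by its frequency response $\hat h$. This is a bounded Borel matrix-valued function satisfying $\hat h(-\xi)=\overline{\hat h(\xi)}$. We write $|\cdot|$ for the Euclidean norm of a vector and the operator norm of a matrix.

On a signal of finite energy, $h$ acts as the Fourier multiplier $\hat h$. On a square-integrable stationary signal, it acts through the spectral representation:

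$$
x(\mathbf p)=\int e^{i\xi\cdot\mathbf p}\,dZ(\xi),\qquad (hx)(\mathbf p)=\int e^{i\xi\cdot\mathbf p}\,\hat h(\xi)\,dZ(\xi).
$$

Both definitions agree with convolution when the filter is integrable or is a finite measure. The CNN is

$$
x_0=V,\qquad x_l=\sigma_l(h_lx_{l-1}),\qquad \Phi(V)=x_L,
$$

with any number of channels. Biases are included in the pointwise maps $\sigma_l$. With biases, the hidden signals for the input $\sqcap V$ are constants plus signals of finite energy, and $h$ multiplies a constant by $\hat h(0)$.

## 4. Transfer Learning from a Window

Our analysis uses three assumptions.

**Assumption 1.** The signals $U$ and $V$ are jointly stationary and square integrable. That is, $(U,V)(\mathbf p)=(U_0,V_0)\circ T_{\mathbf p}$, where $U_0,V_0\in L^2$ and $T$ is a measurable, measure-preserving action of $\mathbb R^d$ on a standard probability space.

No mixing or ergodicity is required. Each $x_l$ is a signal of the same form, so the ergodic theorem gives $\mathcal L_\infty=\mathbb E|\Phi(V)(\mathbf p)-U(\mathbf p)|^2$ for every $\mathbf p$.

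**Assumption 2.** There are numbers $\Lambda_l>0$ and a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ such that, for all $l,\xi,\eta$,

$$
|\hat h_l(\xi)|\le\Lambda_l,\qquad |\hat h_l(\xi)-\hat h_l(\eta)|\le\Lambda_l\,\omega(|\xi-\eta|).
$$

This replaces both filter assumptions of [1]. Such an $\omega$ exists whenever the responses are bounded and uniformly continuous. That includes every integrable scalar filter, with $\Lambda_l=\sup|\hat h_l|\le\|h_l\|_1$.

**Assumption 3.** The maps $\sigma_l$ are 1-Lipschitz.

The bound involves a signal level $\nu$, a profile $\varphi$, and the margin $r_0$ between the two windows:

$$
\nu=\big(\mathbb E|V(0)|^2\big)^{1/2}\prod_{l=1}^L\Lambda_l,\qquad \varphi(r)=\min\{1,L\,\omega(1/r)\},\qquad r_0=\frac{A-B}2 .
$$

Theorem 1 compares the two losses through these quantities alone.

**Theorem 1.** *For $\varepsilon\ge0$ define*

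$$
\Delta(\varepsilon)=\nu^2\varphi(A)^2+\frac{\sqrt\varepsilon}{A}\int_{r_0}^A\min\{\sqrt\varepsilon,\ \nu\varphi(r)\}\,dr .
$$

*Under Assumptions 1–3,*

$$
\mathcal L_\infty\le\mathcal L_\sqcap+c\,\Delta(\mathcal L_\sqcap),\tag{2}
$$

$$
\mathcal L_\sqcap\le\mathcal L_\infty+\frac cA\int_{r_0}^A\Big(\sqrt{\mathcal L_\infty}\,\nu\varphi(r)+\nu^2\varphi(r)^2\Big)dr.\tag{3}
$$

*The constant $c$ depends only on $d$ and on an upper bound for $A/B$.*

The proof is in Appendix A. The profile $\varphi(r)$ measures how strongly the padding is felt at distance $r$ from the edge. It tends to zero as $r\to\infty$, so both corrections vanish as the windows grow. The convergence is uniform over networks that share $\omega$, $L$ and the bounds $\Lambda_l$. Within such a class, a minimizer of $\mathcal L_\sqcap$ therefore nearly minimizes $\mathcal L_\infty$.

The next result shows that neither the bound nor the continuity assumption can be improved.

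**Theorem 2.**

*(a) There is an absolute constant $c_0>0$ with the following property. For every $\omega$, $L$, $A\ge B$, $\nu>0$ and $\varepsilon\ge0$, some single-channel ReLU network and signals satisfying Assumptions 1–3 have*

$$
\mathcal L_\sqcap=\varepsilon,\qquad \mathcal L_\infty\ge\varepsilon+c_0\,\Delta(\varepsilon).
$$

*(b) Let $\Phi$ be a single linear layer whose scalar response is bounded but not uniformly continuous. There is $M<\infty$ such that, for every $A=B$, some jointly stationary signals with $\mathbb EV(0)^2=1$ and $\mathbb EU(0)^2\le M$ have $\mathcal L_\infty\ge\mathcal L_\sqcap+1$.*

The proof is in Appendix B. Together, the theorems identify the largest possible value of $\mathcal L_\infty-\mathcal L_\sqcap$ as $\Delta(\mathcal L_\sqcap)$, up to a constant factor.

The signals in part (b) are sinusoids. Tracking scenes are usually generated from Poisson targets, sensors and clutter, and for such data discontinuous responses are allowed.

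**Theorem 3.** *Let Assumptions 1 and 3 hold, and let $V$ be a shift-equivariant measurable function of a stationary marked Poisson process. Suppose that the responses $\hat h_l$ are bounded and continuous at the origin. Then $\mathcal L_\sqcap\to\mathcal L_\infty$ as $A\to\infty$ with $A/B$ bounded.*

The proof is in Appendix C. This result covers ideal low-pass filters, but it gives no rate.

## 5. Consequences for Architectures

We take $A=B$ throughout this section.

**Hölder responses.** Let $\omega(t)=(Kt)^\alpha$ with $0<\alpha\le1$, and set $W=KL^{1/\alpha}$. Then $\varphi(r)=\min\{1,(W/r)^\alpha\}$. For $A\ge W$, inequality (2) gives

$$
\mathcal L_\infty-\mathcal L_\sqcap\le c\,\nu^2\Big(\frac WA\Big)^{2\alpha}+c\,\nu\sqrt{\mathcal L_\sqcap}\times
\begin{cases}\dfrac{1}{1-\alpha}\Big(\dfrac WA\Big)^{\alpha},&\alpha<1,\\[3mm] \dfrac WA\log\dfrac{eA}W,&\alpha=1.\end{cases}\tag{4}
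$$

By Theorem 2, for each fixed $\alpha$ the order of the first term is attained at $\mathcal L_\sqcap=0$, and that of the second at $\mathcal L_\sqcap=\nu^2$. Thus $W$ plays the role of the receptive field, and it grows faster than linearly in depth when $\alpha<1$.

An example in the plane is the response $(1-|\xi|^2)_+^\alpha$ with $\alpha\le1/2$. Its kernel is not integrable [11, Ch. IX], so both $K$ and $H$ in (1) are infinite, while (4) applies.

**Filters of finite width.** If $h_l$ is supported in $[-K/2,K/2]^d$, Bernstein's inequality [12, Ch. 11] gives Assumption 2 with $\omega(t)=\sqrt d\,Kt/2$. Put $\tau=LK/A\le1$ and $\Lambda=\prod_l\sup|\hat h_l|\le H$, and normalize $\mathbb EV(0)^2=1$. The corrections compare as follows, up to constants depending on $d$.

| | Term without $\mathcal L_\sqcap$ | Cross term |
|---|---|---|
| Bound (1) | $H^2\,\tau$ | $H\sqrt{\mathcal L_\sqcap}\,\sqrt\tau$ |
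| Bound (2) | $\Lambda^2\,\tau^2$ | $\Lambda\sqrt{\mathcal L_\sqcap}\;\tau\log(e/\tau)$ |

We have not optimized $c$, so (1) may be numerically smaller on small windows. Finite width also gives exact equality of the losses when $A\ge B+LK$, which a modulus of continuity does not record.

**Padding at every layer.** Implementations often multiply each hidden signal by $\sqcap$. If $\sigma_l(0)=0$, Theorems 1 and 3 hold for this scheme too. Their proofs use the windowed network only through the inequalities (5) below, which remain true.

## 6. Conclusions

We determined how well a CNN trained on a window performs on the whole domain, in terms of the gain and the continuity of its frequency responses. The bound requires neither finite nor integrable filters, and it is optimal up to a constant when the two windows have comparable widths. Our analysis concerns networks without striding. Rates for discontinuous responses on Poisson data remain open.

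## Appendix A. Proof of Theorem 1

### A.1 Normalization and notation

Let $c_l$ be the constant output of layer $l$ for the zero input. Subtract $c_l$ from the $l$-th signal and $c_L$ from $U$. This replaces $\sigma_l$ by $\sigma_l(\cdot+\hat h_l(0)c_{l-1})-c_l$, so we may assume $\sigma_l(0)=0$.

The case $V=0$ is trivial. Otherwise, divide the $l$-th signal by $(\mathbb E|V(0)|^2)^{1/2}\Lambda_1\cdots\Lambda_l$ and divide $U$ by $\nu$. The rescaled activations are still 1-Lipschitz. Hence we may assume $\Lambda_l=\nu=1$, and then $\mathbb E|x_l(0)|^2\le1$ for all $l$.

Write $\|u\|^2=\mathbb E\int|u|^2$ and $[f,h]u=f\cdot hu-h(fu)$. Let $y_l$ be the layer outputs for the input $y_0=\sqcap V$, and put $z_l=\sqcap x_l-y_l$. Then $z_0=0$. Since $\sqcap\,\sigma_l(u)=\sigma_l(\sqcap u)$, we have the pointwise bounds

$$
|z_l|\le\big|h_lz_{l-1}+[\sqcap,h_l]x_{l-1}\big|,\qquad |y_l|\le|h_ly_{l-1}|.\tag{5}
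$$

Until Section A.4, the symbol $\lesssim$ hides constants that depend only on $d$.

Concavity gives $\omega(\lambda t)\le\max\{1,\lambda\}\,\omega(t)$. In particular, $\varphi$ is nonincreasing and $\varphi(2r)\ge\varphi(r)/2$. Define

$$
I(r)=\int_r^A\varphi(t)^2\,dt,\qquad J(r)=\int_r^A\omega(1/t)^2\,dt .
$$

For $0<r\le A/2$, integrating over $[r,2r]$ shows that

$$
r\varphi(r)^2\le4I(r),\qquad r\,\omega(1/r)^2\le4J(r),\qquad I(r/2)\le9I(r),\qquad J(r/2)\le9J(r).\tag{6}
$$

Let $N_r=\{\mathbf p:\big||\mathbf p|_\infty-A/2\big|\le r\}$ be the layer around the edge of the window. For $0<r\le A/8$, let $\chi_r$ be the indicator of the complement of $N_{3r/2}$, mollified with a fixed smooth bump scaled to radius $r/2$. Then:

- $0\le\chi_r\le1$, with $\chi_r=0$ on $N_r$ and $\chi_r=1$ outside $N_{2r}$;
- $|\partial^\gamma\chi_r|\lesssim r^{-|\gamma|}$ for $|\gamma|\le d+2$;
- $|N_{2r}|\lesssim rA^{d-1}$.

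### A.2 Commutator estimates

In this section, $h$ is any one of the filters. The signal $x$ is stationary with $\mathbb E|x(0)|^2\le1$, and $\mu$ is the trace of its spectral measure, so $\mu$ has mass at most one.

**Lemma 1.** *For deterministic scalar $f\in L^1\cap L^2$ and any bounded Borel response,*

$$
\|[f,h]x\|^2\le(2\pi)^{-d}\iint|\hat f(\zeta)|^2\,|\hat h(\xi+\zeta)-\hat h(\xi)|^2\,d\zeta\,d\mu(\xi).
$$

*Proof.* The Fourier transform of $fx$ at $\eta$ is $\int\hat f(\eta-\xi)\,dZ(\xi)$. Hence that of $[f,h]x$ is

$$
\int\hat f(\eta-\xi)\big(\hat h(\xi)-\hat h(\eta)\big)\,dZ(\xi).
$$

Bound its second moment using the orthogonality of the increments of $Z$. Then integrate over $\eta$ and apply Plancherel's theorem. ∎

**Lemma 2.** *There is $c_1\ge1$, depending only on $d$, such that $\|[\chi_r,h]u\|\le c_1\,\omega(1/r)\|u\|$ for all $u$ of finite energy.*

*Proof.* Fix a Schwartz probability density $\rho$ whose Fourier transform is supported in the unit ball. Define a filter $g$ by

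$$
\hat g(\xi)=\int\hat h(\xi-\zeta/r)\,\rho(\zeta)\,d\zeta .
$$

Then $\hat g$ has modulus $\omega$, and $\sup|\hat h-\hat g|\lesssim\omega(1/r)$. It therefore suffices to treat $g$. The distributional kernel of $g$ is supported in the ball of radius $r$.

Tile $\mathbb R^d$ by cubes $Q$ of width $r$. Let $\beta_Q$ be a translated and scaled copy of a fixed smooth function, equal to one on $3Q$ and supported in $5Q$. Put $f_Q=\beta_Q\chi_r$. By the support property of $g$,

$$
[\chi_r,g]u=[f_Q,g](1_{3Q}u)\quad\text{on }Q .
$$

The commutator of $g$ with multiplication by $e^{i\zeta\cdot\mathbf p}$ has operator norm at most $\omega(|\zeta|)\le(1+r|\zeta|)\,\omega(1/r)$. The derivative bounds on $\chi_r$ give $|\hat f_Q(\zeta)|\lesssim r^d(1+r|\zeta|)^{-d-2}$. By Fourier inversion, $[f_Q,g]$ has operator norm $\lesssim\omega(1/r)$. Square, sum over $Q$, and use $\sum_Q1_{3Q}=3^d$ almost everywhere. ∎

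**Lemma 3.** *For $0<r\le A/8$,*

$$
\|\chi_r[\sqcap,h]x\|^2+\|[\chi_r,h](\sqcap x)\|^2\lesssim A^{d-1}J(r).
$$

*Proof.* The function $\theta=\theta_r=\chi_r\sqcap$ is smooth and satisfies

$$
\|\theta\|_2^2\le A^d,\qquad \|\nabla\theta\|_1\lesssim A^{d-1},\qquad \|\nabla^2\theta\|_2^2\lesssim r^{-3}A^{d-1}.
$$

We first show that

$$
\|[\theta_r,h]x\|^2\lesssim\int\omega(|\zeta|)^2|\hat\theta(\zeta)|^2\,d\zeta\lesssim A^{d-1}J(r).\tag{7}
$$

The first inequality is Lemma 1. For the second, we split the frequencies into three ranges.

*High frequencies.* For $|\zeta|>1/r$ we have $\omega(|\zeta|)\le r^2|\zeta|^2\omega(1/r)$. The bound on $\nabla^2\theta$ shows that this range contributes $\lesssim A^{d-1}r\,\omega(1/r)^2$, which is $\lesssim A^{d-1}J(r)$ by (6).

*Intermediate frequencies.* Since $0\le\theta\le1$,

$$
\|\theta(\cdot+v)-\theta\|_2^2\le|v|\,\|\nabla\theta\|_1\lesssim|v|A^{d-1}.
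$$

The average of $|e^{i\zeta\cdot v}-1|^2$ over $|v|\le2t$ is bounded below when $|\zeta|>1/(2t)$. Plancherel's theorem thus gives $\int_{|\zeta|>1/(2t)}|\hat\theta|^2\lesssim tA^{d-1}$. For $t=2^jr\le A/2$ with $j\ge0$, the shell $1/(2t)<|\zeta|\le1/t$ contributes

$$
\lesssim A^{d-1}t\,\omega(1/t)^2\lesssim A^{d-1}\int_t^{2t}\omega(1/u)^2\,du .
$$

These terms sum to $\lesssim A^{d-1}J(r)$.

*Low frequencies.* The remaining frequencies satisfy $|\zeta|\le2/A$. They contribute $\lesssim A^d\omega(1/A)^2\lesssim A^{d-1}J(r)$. This proves (7).

Now write $\sqcap=\theta_{r/2}+k$. The function $k$ takes values in $[0,1]$ and is supported in $N_r$. Therefore $\chi_rk=0$ and $\|kx\|^2\lesssim rA^{d-1}$. It follows that

$$
\chi_r[\sqcap,h]x=\chi_r[\theta_{r/2},h]x-[\chi_r,h](kx).
$$

By (7), Lemma 2 and (6), both terms have squared norm $\lesssim A^{d-1}J(r)$. Finally,

$$
[\chi_r,h](\sqcap x)=[\theta_r,h]x-\chi_r[\sqcap,h]x,
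$$

which gives the other estimate. ∎

### A.3 Error energy at each distance from the edge

For $\mathbf p\in\mathcal C_A$, define

$$
e(\mathbf p)^2=\mathbb E|\Phi(V)(\mathbf p)-\Phi(\sqcap V)(\mathbf p)|^2=\mathbb E|z_L(\mathbf p)|^2 .
$$

**Lemma 4.** *For $0\le r\le A/2$, we have $\int_{\mathcal C_{A-2r}}e^2\lesssim A^{d-1}I(r)$.*

*Proof.* Let $D=\max_l\|z_l\|$. By (5), $\|y_l\|\le A^{d/2}$, so $D\le2A^{d/2}$.

Fix $0<r\le A/8$ and put $G=(A^{d-1}J(r))^{1/2}$. Multiply the first inequality of (5) by $\chi_r$ and commute $\chi_r$ past $h_l$. Lemmas 2 and 3 give

$$
\|\chi_rz_l\|\le\|\chi_rz_{l-1}\|+c_1\omega(1/r)D+c_2G,
$$

where $c_2$ depends only on $d$. Since $z_0=0$, for every $l\le L$ we obtain

$$
\|\chi_rz_l\|\le c_1L\omega(1/r)D+c_2LG.\tag{8}
$$

Near the edge we bound the two networks separately. Multiply the second inequality of (5) by $1-\chi_r$ and commute. Writing $y_{l-1}=\sqcap x_{l-1}-z_{l-1}$ inside the commutator, the same lemmas give

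$$
\|(1-\chi_r)y_l\|\le\|(1-\chi_r)y_{l-1}\|+c_1\omega(1/r)D+c_2G .
$$

Also, $\|(1-\chi_r)\sqcap x_l\|^2\le|N_{2r}|$ for every $l$, including $l=0$. Use the triangle inequality

$$
\|z_l\|\le\|\chi_rz_l\|+\|(1-\chi_r)\sqcap x_l\|+\|(1-\chi_r)y_l\|
$$

and maximize over $l$ to obtain

$$
D\le2c_1L\omega(1/r)D+2c_2LG+2|N_{2r}|^{1/2}.\tag{9}
$$

Let $r_*=\inf\{r>0:L\omega(1/r)\le1/(4c_1)\}$. For $0<r\le r_*$ we have $\varphi(r)\ge1/(4c_1)$. For $r>r_*$ we have $\varphi(r)=L\omega(1/r)$ and $L^2J(r)=I(r)$. We claim that

$$
D^2\lesssim A^{d-1}I(0).\tag{10}
$$

If $r_*\ge A/8$, then $I(0)\gtrsim A$, and (10) follows from $D\le2A^{d/2}$. Otherwise, take $r_*<r\le A/8$. The first term on the right of (9) is at most $D/2$, so $D^2\lesssim A^{d-1}(I(r)+r)$. Letting $r\downarrow r_*$ and using $r_*\lesssim\int_0^{r_*}\varphi^2$ proves (10). This also proves the lemma for $r=0$.

Next, for every $0<r\le A/8$,

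$$
\|\chi_rz_L\|^2\lesssim\varphi(r)^2D^2+A^{d-1}I(r).
$$

This follows from (8) if $r>r_*$, and from $\varphi(r)\ge1/(4c_1)$ if $r\le r_*$. Since $\varphi\le1$, inequality (6) gives

$$
\varphi(r)^2I(0)\le\varphi(r)^2\big(r+I(r)\big)\le5I(r).
$$

Together with (10), this yields $\|\chi_rz_L\|^2\lesssim A^{d-1}I(r)$.

For $0<r\le A/4$, the cutoff $\chi_{r/2}$ equals one on $\mathcal C_{A-2r}$, and $I(r/2)\le9I(r)$. This proves the lemma in that range. For $A/4<r\le A/2$, use the case $r=A/4$ and $I(A/4)\le9I(A/2)\le9I(r)$. ∎

### A.4 From the error energy to the losses

Constants may now depend also on an upper bound for $A/B$. Let $\langle\cdot\rangle$ denote the average over $\mathcal C_B$. For $b\in[0,\infty]$, put

$$
m(b)=\frac1A\int_{r_0}^A\min\{b,\varphi(r)\}\,dr .
$$

We first prove

$$
\langle\min\{b,e\}\rangle\lesssim m(b).\tag{11}
$$

Let $t_j=2^{-j}A$. For $j\ge1$, let $S_j$ be the set of points of $\mathcal C_B$ whose distance to the edge of $\mathcal C_A$ lies in $(t_{j+1},t_j]$. These sets partition $\mathcal C_B$, and $S_j$ is empty unless $t_j>r_0$. We have $|S_j|\lesssim A^{d-1}t_j$, and Lemma 4 gives

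$$
\int_{S_j}e^2\lesssim A^{d-1}I(t_{j+1})\lesssim A^{d-1}\sum_{i=1}^jt_i\,\varphi(t_i)^2 .
$$

Apply the Cauchy–Schwarz inequality. Then use the subadditivity of $u\mapsto\min\{bt_j,u\}$ and the fact that $t_j\le\sqrt{t_it_j}$ for $i\le j$:

$$
\int_{S_j}\min\{b,e\}\lesssim A^{d-1}\min\Big\{bt_j,\ \sum_{i=1}^j\sqrt{t_it_j}\,\varphi(t_i)\Big\}
\le A^{d-1}\sum_{i=1}^j\sqrt{t_it_j}\,\min\{b,\varphi(t_i)\}.
$$

Sum over those $j$ with $t_j>r_0$, using $\sum_{j\ge i}\sqrt{t_j}\lesssim\sqrt{t_i}$. The result is

$$
\int_{\mathcal C_B}\min\{b,e\}\lesssim A^{d-1}\sum_{i\ge1,\ t_i>r_0}t_i\min\{b,\varphi(t_i)\}.
$$

The $i$-th summand is at most $2\int_{t_i}^{2t_i}\min\{b,\varphi\}$. Dividing by $B^d$ proves (11).

Now let $a=\sqrt{\mathcal L_\infty}$ and $\ell(\mathbf p)^2=\mathbb E|\Phi(\sqcap V)(\mathbf p)-U(\mathbf p)|^2$. Then $\mathcal L_\sqcap=\langle\ell^2\rangle$. Stationarity and Minkowski's inequality give $|\ell-a|\le e$ almost everywhere on $\mathcal C_A$.

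It follows that $\mathcal L_\sqcap-\mathcal L_\infty\le2a\langle e\rangle+\langle e^2\rangle$. Inequality (3) is then a consequence of (11) with $b=\infty$ and Lemma 4 with $r=r_0$.

In the other direction, (11) gives

$$
\mathcal L_\infty-\mathcal L_\sqcap\le\big\langle a^2-(a-e)_+^2\big\rangle\le2a\,\langle\min\{a,e\}\rangle\lesssim a\,m(a).\tag{12}
$$

To remove $a$ from the right side, take the root mean square of $a\le\ell+e$ over $\mathcal C_{B/2}$. This cube lies in $\mathcal C_{A/2}$, so Lemma 4 with $r=A/4$ yields

$$
a\lesssim b:=\max\{\sqrt{\mathcal L_\sqcap},\ \varphi(A)\}.
$$

The function $m$ is nondecreasing and satisfies $m(\lambda b)\le\lambda m(b)$ for $\lambda\ge1$. Hence $a\,m(a)\lesssim b\,m(b)$. If $b=\sqrt{\mathcal L_\sqcap}$, then $b\,m(b)$ is the second term of $\Delta(\mathcal L_\sqcap)$. Otherwise $b\,m(b)\le b^2=\varphi(A)^2$, which is the first term. With (12), this proves (2). ∎

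## Appendix B. Proof of Theorem 2

**Part (a).** By scaling, we may take $\nu=1$. Let $V\equiv1$, and let every filter be the same probability measure on the first coordinate axis, so that $\Lambda_l=1$. All signals are nonnegative, and ReLU acts on them as the identity.

Let $S$ be the sum of $L$ independent samples from the filter, and let $\mathbf e_1$ be the first unit vector. Then

$$
\Phi(V)\equiv1,\qquad \Phi(\sqcap V)=1-\delta,\qquad \delta(\mathbf p)=\mathbb P(\mathbf p-S\mathbf e_1\notin\mathcal C_A).
$$

For the constant target $U\equiv1-a$, the losses are $\mathcal L_\infty=a^2$ and $\mathcal L_\sqcap=\langle(a-\delta)^2\rangle$. We give one example for each term of $\Delta$, and the better of the two proves the claim.

*First term.* Let the filter have mass $q=\varphi(A)/(2L)$ at $A\mathbf e_1$ and mass $1-q$ at the origin. Its response has modulus at most

$$
q\min\{2,At\}\le\omega(1/A)\min\{1,At\}\le\omega(t).
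$$

On $\mathcal C_A$, the function $\delta$ is the constant $1-(1-q)^L\ge\varphi(A)/4$. Taking $a=\delta+\sqrt\varepsilon$ gives $\mathcal L_\sqcap=\varepsilon$ and $\mathcal L_\infty\ge\varepsilon+\varphi(A)^2/16$.

*Second term.* Put $\psi=\min\{\omega,\sqrt\varepsilon/L\}$ and $\hat h(\xi)=\exp(-\psi(|\xi_1|))$. The function $\psi$ is concave, nondecreasing and vanishes at zero. It is therefore subadditive, and $\hat h$ has modulus at most $\omega$.

We use Pólya's representation [13]: a continuous, convex, nonincreasing function $F\ge0$ on $[0,\infty)$ with $F(0)=1$ can be written as

$$
F(t)=\int_{(0,\infty]}(1-t/u)_+\,d\pi(u)
$$

for a probability measure $\pi$. For finite $u$, the function $(1-|t|/u)_+$ is the characteristic function of the density proportional to $(1-\cos ux)/x^2$. For $u=\infty$, it is that of the point mass at zero.

Applied to $e^{-\psi}$, the representation shows that the filter is a symmetric probability measure. Applied to $F=e^{-L\psi}$, it describes the law of $S$. The component with finite parameter $u$ gives $(r,\infty)$ a mass proportional to

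$$
\int_{ur}^\infty\frac{1-\cos v}{v^2}\,dv\gtrsim\min\{1,1/(ur)\}.
$$

Therefore, with absolute constants,

$$
\mathbb P(S>r)\gtrsim\int\min\{1,1/(ur)\}\,d\pi(u)=1-F(1/r)\ge\tfrac12\min\{\sqrt\varepsilon,\varphi(r)\}.
$$

On $\mathcal C_B$, symmetry gives $\delta(\mathbf p)\ge\mathbb P(S>A/2-p_1)$. We also have $\delta\le\mathbb P(S\ne0)=1-F(\infty)\le\sqrt\varepsilon$. Since $\varphi$ is nonincreasing,

$$
\langle\delta\rangle\gtrsim\frac1B\int_{r_0}^{A-r_0}\min\{\sqrt\varepsilon,\varphi\}\ge\frac1A\int_{r_0}^A\min\{\sqrt\varepsilon,\varphi\}.
$$

The function $a\mapsto\langle(a-\delta)^2\rangle$ is continuous, is at most $\varepsilon$ at $a=\sqrt\varepsilon$, and tends to infinity. Choose $a\ge\sqrt\varepsilon$ at which it equals $\varepsilon$. Then $\mathcal L_\sqcap=\varepsilon$ and

$$
\mathcal L_\infty-\mathcal L_\sqcap=\langle\delta(2a-\delta)\rangle\ge\sqrt\varepsilon\,\langle\delta\rangle .
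$$

This is at least a constant multiple of the second term of $\Delta(\varepsilon)$.

**Part (b).** Let $\Lambda=\sup|\hat h|$. Let $\gamma$ be the distance, in the supremum norm, from $\hat h$ to the bounded uniformly continuous functions. That space is closed, so $\gamma>0$.

The Fejér kernel $F_A=(2\pi A)^{-d}|\hat\sqcap|^2$ is a probability density, so $F_A*\hat h$ is bounded and uniformly continuous. For each $A$ we can therefore choose $\xi$ such that $v=\hat h(\xi)-(F_A*\hat h)(\xi)$ satisfies $|v|\ge\gamma/2$. Put

$$
f(\mathbf p)=\hat h(\xi)-e^{-i\xi\cdot\mathbf p}\,h\big(\sqcap e^{i\xi\cdot}\big)(\mathbf p).
$$

Plancherel's theorem gives $\langle f\rangle=v$ and $\langle|f|^2\rangle\le4\Lambda^2$.

Let $\Theta$ be a uniform phase, and set $a=(4\Lambda^2+1)/\gamma$. Take

$$
V=\sqrt2\cos(\xi\cdot\mathbf p+\Theta),\qquad U=\sqrt2\,\mathrm{Re}\Big[\Big(\hat h(\xi)-a\frac v{|v|}\Big)e^{i(\xi\cdot\mathbf p+\Theta)}\Big].
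$$

Then $\mathbb EV(0)^2=1$, $\mathbb EU(0)^2\le(\Lambda+a)^2$ and $\mathcal L_\infty=a^2$. On the window,

$$
\mathcal L_\sqcap=\Big\langle\Big|a\frac v{|v|}-f\Big|^2\Big\rangle=a^2-2a|v|+\langle|f|^2\rangle\le a^2-1 .
$$

This proves the claim with $M=(\Lambda+a)^2$. ∎

## Appendix C. Proof of Theorem 3

Normalize as in Section A.1. Inequality (5) and Minkowski's inequality give

$$
\big|\sqrt{\mathcal L_\infty}-\sqrt{\mathcal L_\sqcap}\big|\le B^{-d/2}\|z_L\|\le B^{-d/2}\sum_{l=1}^L\|[\sqcap,h_l]x_{l-1}\| .
$$

Fix a layer, and write $h=h_l$ and $x=x_{l-1}$. By Lemma 1,

$$
A^{-d}\|[\sqcap,h]x\|^2\le\int F_A(\zeta)\,\Gamma(\zeta)\,d\zeta,\qquad \Gamma(\zeta)=\int|\hat h(\xi+\zeta)-\hat h(\xi)|^2\,d\mu(\xi).
$$

The function $\Gamma$ is bounded, and $F_A$ is an approximate identity. It suffices to prove that $\Gamma(\zeta)\to0$ as $\zeta\to0$.

Each coordinate of $x(0)$ is a square-integrable function of the Poisson process. The Wiener–Itô expansion [14, Ch. 18] writes it as its mean plus an orthogonal sum of multiple integrals. Their kernels are square-integrable functions of $n\ge1$ marked points, and a shift translates all $n$ points together.

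Change variables to the first position, the differences of the positions, and the marks. The shift then acts on the first variable only. By Plancherel's theorem in that variable, each term has an absolutely continuous spectral measure. Thus $\mu$ is the sum of an atom at zero and a measure with an integrable density.

The contribution of the atom to $\Gamma(\zeta)$ tends to zero because $\hat h$ is continuous at the origin. For the other part, $\hat h(\cdot+\zeta)\to\hat h$ in $L^2_{\rm loc}$, and hence in measure on compact sets. Since $\hat h$ is bounded and the density is integrable, this contribution also tends to zero. ∎
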